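\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{The degree threshold for the Triangle-Free Cut problem and for Monotone NAE-3SAT.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain proved that Triangle-Free Cut is NP-Complete for $5$-colourable graphs of maximum degree at most $8$. We determine the exact degree threshold. The problem is NP-Complete for maximum degree $6$, even for graphs that become $4$-colourable when one edge is deleted, and it is solvable in polynomial time for maximum degree $5$. The algorithm comes from a characterisation of the graphs of maximum degree at most $5$ with no triangle-free cut, which also answers a question of Rowshan and Taherkhani. We also obtain the thresholds for $5$-colourable Monotone NAE-3SAT in the number of occurrences of a variable and, separately, in the degree.
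\end{abstract}

\section{Introduction}

Deciding whether a $3$-uniform hypergraph is $2$-colourable, a problem also known as Monotone NAE-3SAT, is NP-Complete \cite{Lovasz73,Schaefer}. Triangle-Free Cut is the case in which the hyperedges are all the triangles of a graph. It is NP-Complete as well \cite{Achlioptas}.

Jain \cite{Jain} showed that it stays NP-Complete for $5$-colourable graphs of maximum degree at most $8$, and we know of no smaller degree bound in the literature. Karpi\'nski and Piecuch \cite{KP} proved hardness for $K_4$-free graphs. They also observed that maximum degree $4$ is easy, by Brooks' theorem \cite{Brooks}. This leaves the degrees $5$, $6$ and $7$.

Degree $5$ has also come up in structural graph theory. Rowshan and Taherkhani \cite{RT} proved that if $p,q\ge2$ and $p+q\ge7$, then a graph of maximum degree $\Delta=p+q-1$ with no $K_\Delta$ splits into a $K_p$-free and a $K_q$-free induced subgraph. They left open the case $p=q=3$ \cite[Remark 1(d)]{RT}, which asks whether every $K_5$-free graph of maximum degree $5$ has a triangle-free cut.

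We settle all three remaining degrees. Triangle-Free Cut is NP-Complete for maximum degree $6$, even when the graph comes with a $4$-colouring that is proper on all edges but one (Theorem~\ref{thm:hard}). Our main result is that a connected $K_5$-free graph of maximum degree at most $5$, on two or more vertices, has a triangle-free cut unless it encodes, in one specific way, an unsatisfiable instance of Monotone NAE-3SAT with three occurrences of each variable (Theorem~\ref{thm:structure}). The Fano plane gives such a graph on $42$ vertices, so the question of Rowshan and Taherkhani has a negative answer, and the theorem describes all the counterexamples. Combined with the algorithm for even directed cycles \cite{RST,McCuaig}, it gives a polynomial time algorithm for maximum degree $5$ (Theorem~\ref{thm:algorithm}).

Jain also proved that $5$-colourable Monotone NAE-3SAT is NP-Complete with at most $7$ occurrences of each variable. Darmann and D\"ocker \cite{DD} reached $4$ occurrences, with any two clauses sharing at most one variable, but without the condition of $5$-colourability; see also \cite{DDD}. A short argument shows that these restrictions can be imposed together. We also show that for this problem hardness starts at degree $5$, one lower than for Triangle-Free Cut (Theorem~\ref{thm:sat}).

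\section{Preliminaries}

We recall the two problems from \cite{Jain} and describe three gadgets. Graphs are finite and simple.

\subsection{$k$-colourable Monotone NAE-3SAT}

An \emph{expression} is a list of clauses, each consisting of three distinct unnegated variables. It is \emph{NAE-satisfiable} if the variables can be coloured red and blue so that every clause contains both colours. The graph $G(\phi)$ of an expression $\phi$ has the variables as vertices, two being adjacent when some clause contains both.

\begin{definition}
The \textbf{$k$-colourable Monotone NAE-3SAT problem} asks whether a given expression $\phi$, for which $G(\phi)$ is $k$-colourable, is NAE-satisfiable.
\end{definition}

An expression is \emph{cubic} if every variable is in exactly three clauses; repeated clauses are allowed. The seven lines of the Fano plane form a cubic expression which is well known not to be NAE-satisfiable.

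\subsection{Triangle-Free Cut}

\begin{definition}
The \textbf{Triangle-Free Cut problem} asks whether the vertices of a given graph can be partitioned into two non-empty sets, neither of which contains a triangle.
\end{definition}

A red-blue colouring of a graph is \emph{good} if no triangle is monochromatic. A graph with at least two vertices has a triangle-free cut exactly when it has a good colouring: if a good colouring is constant, there are no triangles and any cut will do. Merging colour classes in pairs shows that every $4$-colourable graph has a good colouring. We identify red with $+1$ and blue with $-1$.

The \emph{link} of a vertex is the subgraph induced by its neighbours. A \emph{common neighbour} of a triangle is a vertex adjacent to all three of its vertices.

\subsection{Three gadgets}

Each gadget has an independent set of \emph{terminals}, and its other vertices are \emph{inner} (see Figure~\ref{fig:gadgets}).
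\begin{itemize}
\item $T$ is a triangle with two common neighbours, which are the terminals. This is the glued-tetrahedra gadget of \cite{Jain}.
\item $Q$ is a triangle with three common neighbours, which are the terminals.
\item $Z$ consists of a path $yaxs$, two adjacent vertices $b,c$ joined to every vertex of the path, and a vertex $r$ joined to $a$ and $x$. The terminals are $y,r,s$.
\end{itemize}
Terminals have degree $3$, except that $r$ has degree $2$. Inner vertices have degree $4$ in $T$ and degree $5$ in $Q$ and $Z$. All links in the gadgets are connected.

\begin{figure}[ht]
\caption{The gadgets $T$, $Q$ and $Z$. Terminals are white.}\label{fig:gadgets}
\begin{center}
\begin{tikzpicture}[scale=0.95,
 iv/.style={circle,fill,inner sep=1.7pt},
 tv/.style={circle,draw,fill=white,inner sep=1.7pt}]
\node[iv] (a1) at (0,0.3) {}; \node[iv] (a2) at (1,-0.1) {}; \node[iv] (a3) at (2,0.3) {};
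\node[tv] (a4) at (0.4,1.7) {}; \node[tv] (a5) at (1.6,1.7) {};
\draw (a1)--(a2)--(a3)--(a1);
\foreach \m in {1,2,3} {\foreach \n in {4,5} {\draw (a\m)--(a\n);}}
\node[iv] (b1) at (3.5,0.3) {}; \node[iv] (b2) at (4.5,-0.1) {}; \node[iv] (b3) at (5.5,0.3) {};
\node[tv] (b4) at (3.5,1.7) {}; \node[tv] (b5) at (4.5,1.7) {}; \node[tv] (b6) at (5.5,1.7) {};
\draw (b1)--(b2)--(b3)--(b1);
\foreach \m in {1,2,3} {\foreach \n in {4,5,6} {\draw (b\m)--(b\n);}}
\node[tv,label=above:$y$] (y) at (7,1.1) {};
\node[iv,label=above left:$a$] (a) at (8,1.1) {};
\node[iv,label=above right:$x$] (x) at (9,1.1) {};
\node[tv,label=above:$s$] (s) at (10,1.1) {};
\node[tv,label=above:$r$] (r) at (8.5,1.8) {};
\node[iv,label=left:$b$] (b) at (7.9,-0.1) {};
\node[iv,label=right:$c$] (c) at (9.1,-0.1) {};
\draw (y)--(a)--(x)--(s); \draw (a)--(r)--(x); \draw (b)--(c);
\foreach \m in {y,a,x,s} {\draw (b)--(\m)--(c);}
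\end{tikzpicture}
\end{center}
\end{figure}

\begin{lem}\label{lem:gadgets}
A red-blue colouring of the terminals of $T$ or $Q$ extends to a good colouring if and only if it is constant. A red-blue colouring of the terminals of $Z$ extends to a good colouring if and only if it is not constant.
\end{lem}

\begin{proof}
A good colouring of $K_4$ uses each colour twice. Hence in $T$ and $Q$ every terminal takes the minority colour of the inner triangle. Conversely, if the terminals agree, give their colour to exactly one inner vertex.

In $Z$ the triangle $abc$ has common neighbours $x,y$, and the triangle $xbc$ has common neighbours $a,s$. So in a good colouring $x$ agrees with $y$ and $a$ agrees with $s$. The triangle $axr$ then shows that $y,r,s$ are not all alike. Conversely, if $y$ and $s$ differ, colour the path alternately and give $b,c$ different colours. If $y$ and $s$ agree and $r$ differs from them, colour $a,x$ like $y$ and $b,c$ like $r$.
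\end{proof}

\section{NP-Completeness of Triangle-Free Cut}

As in \cite{Jain}, we reduce from Monotone NAE-3SAT and represent a variable by a chain of equality gadgets. Using $Q$ in place of $T$ lowers the degree. A preliminary transformation confines the obstacle to $4$-colourability to a single clause, which we represent by $Z$.

\begin{thm}\label{thm:hard}
Triangle-Free Cut is NP-Complete for graphs $G$ of maximum degree at most $6$, even if the input includes an edge $e$ and a proper $4$-colouring of $G-e$. In particular, it is NP-Complete for $5$-colourable graphs of maximum degree at most $6$.
\end{thm}

\begin{proof}
Membership in NP is clear. Given an expression $\phi$, we first build an expression $\psi$ whose variables carry labels from $\{1,2,3,4\}$.

Take three new variables $t_1,t_2,t_3$ with label $4$, and the \emph{special} clause $(t_1,t_2,t_3)$. To \emph{separate} variables $u$ and $v$ is to add the clauses $(t_1,u,v)$, $(t_2,u,v)$ and $(t_3,u,v)$. When the special clause is satisfied, these three are satisfied exactly when $u$ and $v$ differ.

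Give the variables of $\phi$ label $1$. If $v$ stands in position $j\in\{1,2,3\}$ of the $i$th clause, create a variable $p_{ij}$ with label $j$ and a variable $q_{ij}$ with a label in $\{2,3\}\setminus\{j\}$. Separate $v$ from $q_{ij}$, and $q_{ij}$ from $p_{ij}$. Then replace the $i$th clause by $(p_{i1},p_{i2},p_{i3})$. The resulting expression $\psi$ has two properties:
\begin{enumerate}
\item It is NAE-satisfiable if and only if $\phi$ is.
\item Every clause but the special one has three different labels.
\end{enumerate}

We now construct $G$. For a variable with $k$ occurrences in $\psi$ take $k$ copies of $Q$, and identify the second terminal of each copy with the first terminal of the next. The third terminals stand for the $k$ occurrences. For each ordinary clause, join the three corresponding terminals into a triangle. For the special clause, identify the three corresponding terminals with the terminals of one copy of $Z$. This takes polynomial time.

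Inner vertices have degree $5$ and terminals have degree at most $3+3$. The gadgets are induced subgraphs, and the only edges between terminals form vertex-disjoint clause triangles. So every triangle of $G$ is a clause triangle or lies in a gadget.

Colour each terminal with the label of its variable, and the inner triangle of each copy of $Q$ with the other three colours. The terminals of $Z$ all have colour $4$. Give $a,x,b,c$ the colours $1,1,2,3$. The only monochromatic edge is $e=ax$. Giving $a$ a fifth colour yields a proper $5$-colouring of $G$.

\subsection{From a satisfying assignment to a triangle-free cut}

Given an NAE-satisfying assignment of $\psi$, give each terminal the value of its variable. No clause triangle is monochromatic, and by Lemma~\ref{lem:gadgets} the colouring extends to a good colouring of every gadget. Hence $G$ has a good colouring.

\subsection{From a triangle-free cut to a satisfying assignment}

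In a good colouring of $G$, all terminals in the chain of a variable agree, by Lemma~\ref{lem:gadgets}. Give the variable their colour. The clause triangles show that the ordinary clauses are satisfied, and the copy of $Z$ shows that the special clause is satisfied.
\end{proof}

\section{Triangle-Free Cut for maximum degree five}

\begin{definition}
The \textbf{inflation} of a cubic expression is the following graph. Take disjoint copies of $Q$, one for each variable, and assign the three terminals of a copy to the three occurrences of its variable. For each clause, join the three corresponding terminals into a triangle.
\end{definition}

An inflation is $5$-regular and $K_5$-free, and each of its triangles is a clause triangle or lies in a copy of $Q$. By Lemma~\ref{lem:gadgets} it has a good colouring exactly when the expression is NAE-satisfiable. In particular, the inflation of the Fano plane is a $K_5$-free $5$-regular graph on $42$ vertices with no triangle-free cut. We show that $K_5$ and inflations are the only obstructions.

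\begin{thm}\label{thm:structure}
A connected graph with at least two vertices and maximum degree at most $5$ has no triangle-free cut if and only if it contains $K_5$ or is the inflation of a cubic expression that is not NAE-satisfiable.
\end{thm}

\begin{thm}\label{thm:algorithm}
There is a polynomial time algorithm which, given a graph of maximum degree at most $5$, finds a triangle-free cut or reports that none exists.
\end{thm}

We first delete some edges and split the graph into pieces. We then replace each piece by a sparse system of NAE constraints, and solve the union of these systems by linear algebra.

\subsection{Reducing the graph and splitting it into pieces}

Call a graph \emph{reduced} if every edge lies in a triangle, and every triangle with at least two common neighbours lies in an induced copy of $T$, $Q$ or $Z$ whose inner vertices have no neighbours outside the copy. For $Q$ and $Z$ the condition on inner vertices is automatic when the maximum degree is $5$.

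\begin{lem}\label{lem:reduce}
Let $G$ be $K_5$-free with maximum degree at most $5$. In polynomial time one can find a reduced spanning subgraph $G_0$, and turn any good colouring of $G_0$ into a good colouring of $G$.
\end{lem}

\begin{proof}
It suffices to find, when $G$ is not reduced, a proper spanning subgraph whose good colourings can be turned into good colourings of $G$. An edge in no triangle can simply be deleted. So let $abc$ be a triangle violating the second condition.

Its common neighbours are pairwise non-adjacent, as there is no $K_5$. Three of them would give an induced $Q$, so there are exactly two, say $x$ and $y$. Each $u\in\{a,b,c\}$ has at most one neighbour $u'$ outside $\{a,b,c,x,y\}$. At least one of $a',b',c'$ exists, since otherwise we would have a copy of $T$ as in the definition. They are not all three the same vertex. If two of them coincide, name the vertices so that $b'=c'$.

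Delete the edges $uu'$ and take a good colouring of the remaining graph. By Lemma~\ref{lem:gadgets} we may assume that $x$ and $y$ are red. To \emph{select} $u\in\{a,b,c\}$ is to give $u$ the common colour of $x$ and $y$, and the other two vertices of $abc$ the opposite colour. This colours $\{a,b,c,x,y\}$ well. Every other triangle of $G$ that meets $abc$ has the form $vv'x$ or $vv'y$ with $v\in\{a,b,c\}$, or is $bcb'$ with $b'=c'$. The triangles $vv'x$ and $vv'y$ can be monochromatic only if $v$ is selected.

Call $u$ \emph{blocked} if $u'$ exists, is red, and is adjacent to $x$ or $y$. If $b$ or $c$ is not blocked, select it. Then $b$ and $c$ differ, and the colouring of $G$ is good. If both are blocked and $a$ is not, select $a$. Then $b$ is blue and $b'$ is red, so again the colouring is good.

Suppose all three are blocked. We claim that each of $x,y$ has a neighbour among $a',b',c'$. Otherwise, say $y$ has none, so that $x$ is adjacent to all of them. As $x$ has at most two neighbours outside $abc$, we have $b'=c'=s$ and $a'=r\ne s$. The vertices $x,r,s$ are red, so $r$ and $s$ are not adjacent. Then $\{a,b,c,x,y,r,s\}$ induces $Z$, contrary to the choice of $abc$. This proves the claim.

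Now recolour $x$ and $y$ blue, and select $b$. The triangles $vv'x$ and $vv'y$ contain the red vertex $v'$ and a blue vertex, and $b,c$ differ. A triangle through $x$ that avoids $abc$ contains both remaining neighbours of $x$, one of which is red. The same holds for $y$. So the colouring of $G$ is good.
\end{proof}

Let $G_0$ be reduced, with maximum degree at most $5$. Replace each vertex $v$ by one \emph{copy} for each component of its link. An edge $uv$ now joins the copy of $u$ whose component contains $v$ to the copy of $v$ whose component contains $u$. The connected components of the resulting graph are the \emph{pieces} of $G_0$. They have the following properties.
\begin{enumerate}
\item[(P1)] The triangles of $G_0$ correspond bijectively to the triangles of the pieces. In a piece, every link is connected and has at least two vertices.
\item[(P2)] A vertex has at most two copies. If it has two, one has degree $2$ and the other has degree at most $3$.
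\item[(P3)] A piece in which some triangle has two common neighbours is isomorphic to $T$, $Q$ or $Z$.
\end{enumerate}
Indeed, the two other vertices of a triangle through $v$ lie in the same component of the link of $v$. So triangles survive the splitting, and the link of a copy is isomorphic to the corresponding component. No component is a single vertex, since every edge is in a triangle. This gives (P1), and (P2) follows from the degree bound. For (P3), take the induced gadget provided by the definition of a reduced graph. Each of its edges has an inner end, so every triangle on such an edge lies in the gadget. The links in the gadget are therefore components of links in $G_0$, and the gadget becomes a piece.

\subsection{Replacing a piece by a sparse system}

A \emph{constraint} is a list of two or three literals, each of the form $v$ or $-v$; we speak of $2$-constraints and $3$-constraints. An assignment of values $\pm1$ \emph{satisfies} it if its literals do not all take the same value.

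\begin{definition}
A \textbf{guard} of a piece $P$ is a family of constraints, each on distinct vertices of $P$, with the following properties. Degrees are taken in $P$.
\begin{enumerate}
\item[(G1)] Every assignment satisfying the family can be made into a good colouring of $P$ by recolouring only vertices of degree at least $4$.
\item[(G2)] Every vertex $v$ is in at most $\lfloor\deg(v)/2\rfloor$ constraints.
\item[(G3)] The $2$-constraints can be satisfied simultaneously, and contain no vertex of degree $2$.
\item[(G4)] Unless $P$ is a triangle, no constraint consists of three vertices of degree $2$.
\end{enumerate}
\end{definition}

The next lemma is the main step. It starts from a locally maximum cut, as in Lov\'asz \cite{Lovasz66}. Exchanging vertices between the sides to destroy unwanted components is also a classical device; see \cite{BM} and the discussion in \cite{RT}.

\begin{lem}\label{lem:guard}
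Every piece $P$ not isomorphic to $Q$ has a guard. The guard, and the recolouring in (G1), can be computed in polynomial time.
\end{lem}

\begin{proof}
For a triangle take the constraint formed by its three vertices. For $T$, with terminals $x,y$, take $(x,-y)$. For $Z$ take $(y,s)$. These are guards, by Lemma~\ref{lem:gadgets}. By (P3) we may now assume that $P$ is not a triangle and that
\begin{equation}\label{eq:one}
\text{every triangle of $P$ has at most one common neighbour.}
\end{equation}

\medskip\noindent\textbf{Step 1: a locally optimal partition.}
For a partition of $V(P)$ into two sides, let $F$ be the spanning subgraph formed by the edges inside the sides. Let $|F|$ be its number of edges, $o(F)$ the number of its components that are odd cycles, and $f(v)$ the degree of $v$ in $F$. Choose the partition so that the pair $(|F|,o(F))$ cannot be lowered lexicographically by moving at most six vertices to their opposite sides. The pair takes polynomially many values, so local search finds such a partition in polynomial time.

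For any partition, moving a set $S$ changes $|F|$ by
\begin{equation}\label{eq:move}
\sum_{v\in S}\bigl(\deg(v)-2f(v)\bigr)+2e_{\rm in}(S)-2e_{\rm cut}(S),
\end{equation}
where $e_{\rm in}(S)$ and $e_{\rm cut}(S)$ count the edges of $P[S]$ in $F$ and not in $F$. For our partition this gives $f(v)\le\deg(v)/2$. So the components of $F$ are paths and cycles, and they are induced in $P$. From now on \emph{cycle} means a cycle of $F$. A vertex on a cycle has degree at least $4$. It has at most three neighbours off the cycle, all on the opposite side.

Call a vertex of degree $2$ an \emph{ear}. By (P1) it lies in exactly one triangle. No two ears are adjacent: they would form a component of the link of their common neighbour, and $P$ would be a triangle. An ear is \emph{loose} if its neighbours are on different sides. A loose ear has $f=1$, and any other ear has $f=0$.

Let $\Phi_0$ consist of the constraint $(u,v)$ for each edge $uv$ of $F$ not incident with an ear, and the constraint $(u,v,w)$ for the triangle $uvw$ of each loose ear. Every triangle has an edge in $F$, so
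\begin{equation}\label{eq:cover}
\text{every triangle of $P$ contains all the vertices of some constraint of $\Phi_0$.}
\end{equation}
Let $g(v)$ be the number of constraints of $\Phi_0$ containing $v$.

\medskip\noindent\emph{Claim 1. $g(v)\le\deg(v)/2$ for every $v$.}

This is clear for an ear. For any other vertex, let $S_v$ be the set of loose ears adjacent to $v$ on the opposite side. Moving $S_v$ preserves $|F|$ and makes the $F$-degree of $v$ equal to $g(v)$. Moving $v$ as well changes $|F|$ by $\deg(v)-2g(v)$. At most six vertices have moved, so this is non-negative, as claimed.

In particular, a vertex on a cycle has $g=2$ and is adjacent to no loose ear.

\medskip\noindent\emph{Claim 2. If a vertex $w$ off a cycle $C$ has two non-adjacent neighbours $u,u'$ on $C$, then $g(w)\le1$.}

The vertex $w$ is not an ear. Suppose that $g(w)=2$, and move $S_w$. Now $w,u,u'$ all have $F$-degree $2$. By \eqref{eq:move}, moving these three changes $|F|$ by at most $3-4<0$. Only $w$ and neighbours of $w$ have moved, contradicting the choice of the partition.

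\medskip
For an edge $e$ of a cycle $C$, let $X(e)$ be the set of vertices off $C$ adjacent to both ends of $e$. Its members are called \emph{apexes} of $e$, and of $C$. An odd cycle $C$ \emph{leans on} another odd cycle $C'$ if some apex of $C$ lies on $C'$.

\medskip\noindent\emph{Claim 3. If an apex $w$ of an odd cycle $C$ lies on an odd cycle $C'$, then $C$ is a triangle and $w$ is its common neighbour.}

Let $w\in X(uv)$, and move $v$ and $w$. By \eqref{eq:move}, $|F|$ changes by at most $1+1-2=0$. Hence it stays the same, and $o(F)$ does not decrease. Any odd cycle component of the new graph that avoids $v$ and $w$ is an old odd cycle other than $C$ and $C'$. So the new components of $v$ and of $w$ must both be odd cycles. Let $D$ be that of $w$. It contains $u$. The path $C-v$ is a component of the graph induced by the new side of $w$ with $w$ removed, and $D-w$ is connected. Thus $D-w=C-v$, and $w$ is adjacent to both neighbours of $v$ on $C$. In the original partition $g(w)=2$, so these two neighbours are adjacent by Claim 2. Since $C$ is induced, the claim follows.

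\medskip
In this situation \eqref{eq:one} shows that $w$ is the only apex of $C$ on an odd cycle. The five neighbours of $w$ are the three vertices of $C$ and two vertices of $C'$. If $C'$ itself leans on an odd cycle, the apex involved is adjacent to $w$ by Claim 3, and so lies on $C$. Therefore
\begin{equation}\label{eq:lean}
\text{if $C$ leans on $C'$, then $C'$ leans on $C$ or on no cycle.}
\end{equation}

\medskip\noindent\textbf{Step 2: the odd cycles.}
Remove from $\Phi_0$ the constraints given by the edges of odd cycles, and call the result $\Phi_1$. Vertices on odd cycles are in no constraint of $\Phi_1$.

Suppose that an odd cycle $C$ has an edge $e$ such that $X(e)$ is monochromatic or empty. Colour the path $C-e$ alternately, so that the two ends of $e$ get a colour absent from $X(e)$. Then no triangle containing an edge of $C$ is monochromatic. We call this \emph{finishing} $C$. We now go through the odd cycles, using the first case that applies, and add at most one constraint for each. In each case we explain how to treat an assignment that satisfies $\Phi_1$ and the added constraint.

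\medskip\noindent\emph{Case 1. $C$ and another odd cycle $C'$ lean on each other.}
By Claim 3 we can write $C=xbc$ and $C'=wb'c'$, where each of $x,w$ is adjacent to the other five vertices. There is no edge between $\{b,c\}$ and $\{b',c'\}$. For instance, an edge $bb'$ would give the triangle $xwb$ the common neighbours $c$ and $b'$. So every triangle containing an edge of $C$ or $C'$ contains one of the disjoint edges $xw$, $bc$, $b'c'$. We add no constraint, and colour the two ends of each of these edges differently.

\medskip\noindent\emph{Case 2. Some edge of $C$ has at most one apex.}
We add no constraint. The cycle can be finished whatever the colours of its apexes.

\medskip\noindent\emph{Case 3. $C=abc$ is a triangle and every edge has at least two apexes.}
Each vertex of $C$ has at most three neighbours off $C$, so any two of the apex sets meet. By \eqref{eq:one} they meet only in the unique common neighbour $w$ of $C$. Hence
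\[
X(ab)=\{w,p\},\qquad X(bc)=\{w,q\},\qquad X(ca)=\{w,r\}
\]
with $w,p,q,r$ distinct, and $C$ has no other neighbours. By \eqref{eq:one}, $w$ is adjacent to none of $p,q,r$; for instance, an edge $wp$ would give $abw$ the common neighbours $c$ and $p$. So $C$ is a component of the link of $w$, and $\deg(w)=3$ by (P1). Thus $g(w)=0$, and by Claim 3 no apex of $C$ lies on an odd cycle.

If two of $p,q,r$ are adjacent, their edge is in $F$, is on no odd cycle and meets no ear. It is therefore a constraint of $\Phi_1$. Its ends have different colours, one of them agrees with $w$, and $C$ can be finished. We add nothing.

Otherwise, (P1) shows that $p$ and $q$ are ears. They are not loose, so $g(p)=g(q)=0$. We add the constraint $(-w,p,q)$. It says that $w$ agrees with $p$ or with $q$, so $C$ can be finished. All neighbours of $w,p,q$ lie on $C$.

\medskip\noindent\emph{Case 4. $C$ has length at least $5$ and every edge has at least two apexes.}
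By Claim 3 no apex of $C$ lies on an odd cycle. For consecutive edges $e,e'$ of $C$ we have $|X(e)\cup X(e')|\le3$. So these two sets meet, and $X(e')\subseteq X(e)$ if $|X(e)|=3$.

If all the sets $X(e)$ have size $3$, they are equal. Their three members are adjacent to all of $C$, so each has five neighbours on $C$. We add no constraint, recolour these three vertices red, and finish $C$.

Otherwise, let $K$ be the auxiliary graph whose edges are the sets $X(e)$ of size $2$ and whose vertices are the members of these sets. We can finish $C$ as soon as some edge of $K$ is monochromatic. The graph $K$ is connected. Indeed, two successive sets of size $2$ around $C$ either belong to consecutive edges, or are separated by a run of edges with a common apex set of size $3$, which contains them both. In either case they meet.

If some vertex $z$ of $K$ has five neighbours on $C$, we add no constraint. We give $z$ the colour of one of its neighbours in $K$, and finish $C$.

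Suppose there is no such vertex. Say that $z$ \emph{serves} a vertex $v$ of $C$ if $z\in X(e)\cap X(e')$, where $e,e'$ are the edges of $C$ at $v$. Every $v$ is served by a vertex of $K$. This is clear if one of the two sets has size $2$. If both have size $3$, they contain the set of size $2$ that follows their run. Any three vertices of $C$, together with their neighbours on $C$, make up at least five vertices. So each vertex of $K$ serves at most two vertices of $C$, and there are three distinct vertices $z_1,z_2,z_3$ of $K$ each of which serves some vertex.

Let $\varepsilon\colon V(K)\to\{\pm1\}$ be a proper colouring of a spanning tree of $K$. We add the constraint
\[
\bigl(\varepsilon(z_1)z_1,\ \varepsilon(z_2)z_2,\ \varepsilon(z_3)z_3\bigr).
\]
An assignment satisfying it equals neither $\varepsilon$ nor $-\varepsilon$ on $V(K)$. Hence some edge of the tree is monochromatic, and $C$ can be finished.

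Each $z_i$ has three consecutive neighbours on $C$, so $g(z_i)\le1$ by Claim 2. If $\deg(z_i)=3$, then all its neighbours are on $C$ and $g(z_i)=0$. In both cases $g(z_i)+1\le\deg(z_i)/2$.

\medskip\noindent\textbf{Step 3: verification.}
Let $\Phi$ be $\Phi_1$ together with the added constraints. A vertex in the constraint added for $C$ has more than half of its neighbours on $C$, so it is in no other added constraint. With Claim 1 and the bounds on $g$ in Cases 3 and 4, this proves (G2). The $2$-constraints are edges of paths and even cycles of $F$, and avoid the ears. This proves (G3). Every $3$-constraint contains a vertex that is not an ear, which proves (G4).

For (G1), take an assignment satisfying $\Phi$ and recolour in three rounds. First recolour the apexes specified in Case 4. Each has all five neighbours on its own cycle, so it is an apex of no other cycle and is in no constraint of $\Phi$. Next colour the pairs of cycles in Case 1, and finish the odd cycles that lean on no cycle. Last, finish the remaining odd cycles. These belong to Case 2, and by \eqref{eq:lean} they lean only on cycles already finished.

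Whenever a cycle is finished, its apexes have their final colours. So no triangle containing an edge of an odd cycle ends up monochromatic. Every recoloured vertex has degree at least $4$ and is in no constraint of $\Phi$. Thus $\Phi$ stays satisfied throughout, and by \eqref{eq:cover} no other triangle is monochromatic. All the steps take polynomial time.
\end{proof}

\subsection{Solving the combined system}

The linear algebra in the next proof is Seymour's argument \cite{Seymour} that a minimal non-$2$-colourable hypergraph has at least as many edges as vertices. See \cite{Kullmann} for its use with signed clauses.

\begin{lem}\label{lem:solve}
Let $G$ be $K_5$-free with maximum degree at most $5$, and suppose that no component of $G$ is an inflation. Then $G$ has a good colouring, which can be found in polynomial time.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:reduce} it suffices to colour the reduced subgraph $G_0$. By (P2), the pieces isomorphic to $Q$ correspond to vertex-disjoint subgraphs of $G_0$. Introduce one variable for each of them, shared by its three terminals, and call it a \emph{$Q$-variable}. Every other vertex of $G_0$ gets a variable of its own.

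Take a guard of each remaining piece, and replace each copy of a vertex by the variable of that vertex. Let $\Sigma$ be the resulting system. A variable may now occur more than once in a constraint, and we count occurrences with multiplicity.

A solution of $\Sigma$ yields a good colouring of $G_0$. To see this, apply (G1) or Lemma~\ref{lem:gadgets} in each piece. Only copies of degree at least $4$ are recoloured, and by (P2) these are the only copies of their vertices. So the results are consistent, and by (P1) no triangle is monochromatic.

Give each occurrence in a $j$-constraint weight $1/j$, so that the total weight is the number of constraints. By (P2), (G2) and (G3), the total weight of a variable is bounded as follows.
\begin{enumerate}
\item[(i)] A vertex with its own variable and at most one copy occurs at most twice. Its weight is at most $1$, with equality only if it is in two $2$-constraints.
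\item[(ii)] A vertex with its own variable and two copies has weight at most $\frac13+\frac12<1$.
\item[(iii)] Each terminal of a piece $Q$ has at most one further copy, of degree $2$. So a $Q$-variable occurs only in $3$-constraints, at most once for each terminal, and has weight at most $1$.
\end{enumerate}

Repeat the following step while the system has fewer constraints than there are variables occurring in it. Find a non-zero rational vector $\xi$, indexed by these variables, for which the literals of every constraint sum to zero. Give each variable $v$ with $\xi_v\ne0$ the sign of $\xi_v$. A constraint containing such a variable has both a positive and a negative term, so it is satisfied. Delete these constraints. The remaining constraints involve only unassigned variables.

Let $\Sigma'$ be the system left at the end. It has at least as many constraints as variables, so every variable in it has weight exactly $1$ within $\Sigma'$.

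Suppose that $\Sigma'$ has a $3$-constraint. By (i)--(iii), the entries of every such constraint are $Q$-variables and come from copies of degree $2$. By (G4) the constraint comes from a piece that is a triangle. Its vertices are terminals of three different copies of $Q$, because $G$ has no $K_5$. Also, each $Q$-variable of $\Sigma'$ has weight $1$, so each of its three terminals lies in exactly one of these triangles. These copies of $Q$ and these triangles form an inflation contained in $G$. It is $5$-regular, so its components are components of $G$. They are inflations, a contradiction.

Hence $\Sigma'$ has only $2$-constraints, and its variables are of type (i). Constraints of $\Sigma'$ from different pieces thus share no variable, and $\Sigma'$ is satisfiable by (G3). It consists of equalities and disequalities, so a solution is found by propagation. Any variables still unassigned can be set arbitrarily.
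\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
The graph $K_5$ has no good colouring, and an inflation has one exactly when its expression is NAE-satisfiable. Every other connected $K_5$-free graph of maximum degree at most $5$ has one by Lemma~\ref{lem:solve}.
\end{proof}

\subsection{The algorithm}

We use the theorem of Robertson, Seymour and Thomas \cite{RST}, and of McCuaig \cite{McCuaig}, that \emph{one can decide in polynomial time whether a digraph has a directed cycle of even length}. Such a cycle can then be found by deleting arcs for as long as one survives. The connection with NAE-satisfiability is due to Seymour \cite{Seymour}, and we include the short argument.

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Reject if the graph has fewer than two vertices or contains $K_5$. Otherwise we look for a good colouring of each component. In an inflation, the inner triangles of the copies of $Q$ are exactly the triangles with three common neighbours. So in polynomial time we can recognise an inflation and recover its expression. Lemma~\ref{lem:solve} deals with all other components.

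It remains to solve a cubic expression $\phi$ with $G(\phi)$ connected. Its variable-clause incidence graph is bipartite and $3$-regular, so it has a perfect matching $v\mapsto c(v)$. Form a digraph with arcs from each variable $v$ to the other two variables of $c(v)$. It is connected and all in-degrees and out-degrees equal $2$, so it is strongly connected.

An assignment NAE-satisfies $\phi$ exactly when every variable has an out-neighbour of the opposite colour. If this holds, following such arcs produces an even directed cycle. Conversely, given an even directed cycle, colour it alternately. While uncoloured variables remain, strong connectivity provides one with an arc to a coloured variable, and we give it the opposite colour. So $\phi$ is NAE-satisfiable if and only if the digraph has an even directed cycle, and a solution can be found in polynomial time.
\end{proof}

\section{NP-Completeness of $k$-colourable Monotone NAE-3SAT}

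A triangle of $G(\phi)$ need not be a clause of $\phi$. This freedom makes expressions hard already at degree $5$. Without the colourability condition, part (a) below is due to Darmann and D\"ocker \cite{DD}.

\begin{thm}\label{thm:sat}
For every $k\ge5$, $k$-colourable Monotone NAE-3SAT is NP-Complete under either one of the following restrictions:
\begin{enumerate}
\item[(a)] each variable occurs at most $4$ times, and any two clauses share at most one variable;
\item[(b)] $G(\phi)$ has maximum degree at most $5$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Start from the expression whose clauses are the triangles of a graph in Theorem~\ref{thm:hard}, with its proper $5$-colouring. Consider the gadget with terminals $x,y,z$ and clauses
\[
(x,a,b),\ (x,c,d),\ (y,a,c),\ (y,b,d),\ (z,a,d),\ (z,b,c).
\]
It is the Fano plane with the line $xyz$ removed, so every NAE-satisfying assignment makes $x,y,z$ equal. Conversely, if they are equal, giving $a,b,c,d$ the opposite value satisfies it.

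Replace each variable by a chain of these gadgets, in the same way as we chained copies of $Q$ in Theorem~\ref{thm:hard}. This preserves NAE-satisfiability. A terminal shared by two gadgets occurs $4$ times, and every other variable at most $3$ times. No two clauses share two variables. Give the terminals of a chain the colour of the original variable, and the variables $a,b,c,d$ of each gadget the other four colours. This is a proper $5$-colouring.

(b) Let $D(p,q)$ have five new variables $a,b,c,d,e$. Its clauses are all triples of these five except $(a,b,c)$, together with $(a,b,p)$ and $(d,e,q)$. Among five variables some three agree, so a satisfying assignment makes $a,b,c$ equal, and then gives $d,e$ the opposite value. Hence $p$ and $q$ differ. Conversely, if $p$ and $q$ differ, colouring $a,b,c$ like $q$ and $d,e$ like $p$ satisfies $D(p,q)$. In the graph of $D(p,q)$, the vertices $p,q$ have degree $2$ and the others have degree at most $5$.

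Regard $Q$ as the expression formed by its triangles. Given any expression, replace each variable with $m$ occurrences by disjoint copies $Q_1,\dots,Q_{2m-1}$ of $Q$. Join the second terminal of each copy to the first terminal of the next by a copy of $D$. The values of the terminals then alternate along the chain. Use the third terminals of $Q_1,Q_3,\dots,Q_{2m-1}$ for the $m$ occurrences. The new expression $\phi$ is NAE-satisfiable exactly when the given one is. Each terminal has degree at most $3+2$, so $G(\phi)$ has maximum degree at most $5$. Every component contains an induced $Q$ and so is not complete. By Brooks' theorem $G(\phi)$ is $5$-colourable.
\end{proof}

Neither bound can be lowered unless P${}={}$NP. With at most three occurrences of each variable the problem is known to be in P (see \cite{DD,DDD}). This can also be seen from the previous section, since the elimination in Lemma~\ref{lem:solve} leaves a cubic expression. If $G(\phi)$ has maximum degree at most $4$, then by Brooks' theorem each component is $4$-colourable or has only five vertices, and the problem is again in P.

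\section{Conclusion}

For fixed $k$ and $\Delta$, the Triangle-Free Cut decision problem on $k$-colourable graphs of maximum degree at most $\Delta$ is NP-Complete if $k\ge5$ and $\Delta\ge6$, and is solvable in polynomial time otherwise. For Monotone NAE-3SAT, with the same restrictions placed on $G(\phi)$, the corresponding condition is $k\ge5$ and $\Delta\ge5$. Our reduction for degree $6$ uses many copies of $K_4$. It would be interesting to find the degree threshold for $K_4$-free graphs, where the problem is also NP-Complete \cite{KP}.

\begin{thebibliography}{99}

\bibitem{Achlioptas} D.~Achlioptas, The complexity of $G$-free colourability, \emph{Discrete Math.} 165/166 (1997), 21--30.

\bibitem{BM} B.~Bollob\'as and B.~Manvel, Optimal vertex partitions, \emph{Bull. London Math. Soc.} 11 (1979), 113--116.

\bibitem{Brooks} R.~L.~Brooks, On colouring the nodes of a network, \emph{Proc. Cambridge Philos. Soc.} 37 (1941), 194--197.

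\bibitem{DD} A.~Darmann and J.~D\"ocker, On simplified NP-complete variants of Not-All-Equal 3-Sat and 3-Sat, arXiv:1908.04198 (2019).

\bibitem{DDD} A.~Darmann, J.~D\"ocker and B.~Dorn, An even simpler hard variant of Not-All-Equal 3-SAT, arXiv:2412.03395 (2024).

\bibitem{Jain} P.~Jain, On a variant of Monotone NAE-3SAT and the Triangle-Free Cut problem, arXiv:1003.3704 (2010).

\bibitem{KP} M.~Karpi\'nski and K.~Piecuch, On vertex coloring without monochromatic triangles, in \emph{CSR 2018}, LNCS 10846, 220--231; arXiv:1710.07132.

\bibitem{Kullmann} O.~Kullmann, Polynomial time SAT decision for complementation-invariant clause-sets, and sign-non-singular matrices, in \emph{SAT 2007}, LNCS 4501, 314--327.

\bibitem{Lovasz66} L.~Lov\'asz, On decomposition of graphs, \emph{Studia Sci. Math. Hungar.} 1 (1966), 237--238.

\bibitem{Lovasz73} L.~Lov\'asz, Coverings and colorings of hypergraphs, in \emph{Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing} (1973), 3--12.

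\bibitem{McCuaig} W.~McCuaig, P\'olya's permanent problem, \emph{Electron. J. Combin.} 11 (2004), R79.

\bibitem{RST} N.~Robertson, P.~D.~Seymour and R.~Thomas, Permanents, Pfaffian orientations, and even directed circuits, \emph{Ann. of Math.} 150 (1999), 929--975.

\bibitem{RT} Y.~Rowshan and A.~Taherkhani, Partitioning of a graph into induced subgraphs not containing prescribed cliques, arXiv:2210.04967 (2022).

\bibitem{Schaefer} T.~J.~Schaefer, The complexity of satisfiability problems, in \emph{Proc. 10th ACM Symposium on Theory of Computing} (1978), 216--226.

\bibitem{Seymour} P.~D.~Seymour, On the two-colouring of hypergraphs, \emph{Quart. J. Math. Oxford} 25 (1974), 303--312.

\end{thebibliography}

\end{document}
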